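\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\weakly}{\rightharpoonup}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily A short convergence proof for the stochastic\\
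primal-dual algorithm with correction step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rosasco, Villa and V\~u proved that a stochastic primal-dual method with a
correction step converges weakly, almost surely, to a solution of a composite
monotone inclusion and of its dual. We give a short, self-contained proof of
their theorem. Expanding two squares leads to a positive supermartingale, and
weak cluster points are then identified directly from the definition of maximal
monotonicity. The argument needs no auxiliary noise-free iteration, no variable
metric quasi-Fej\'er theorem, and no maximally monotone operator on the product
space. It also allows primal step-sizes twice as large, and a semidefinite
condition on the dual ones.
\end{abstract}

\section{Introduction}
The subject of this paper is a stochastic splitting method for inclusions that
couple a cocoercive operator, a linearly composed maximally monotone operator,
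and a subspace constraint. Such inclusions are the optimality conditions of many
regularized problems in imaging and learning, where the cocoercive operator is a
gradient that can often only be sampled. Primal-dual methods, surveyed in
\cite{CKCH}, solve them without inverting the linear operator.

The deterministic version of the method was found by Loris and Verhoeven
\cite{LV}, by Chen, Huang and Zhang \cite{CHZ}, and by Drori, Sabach and Teboulle
\cite{DST}. It was recognized as a preconditioned forward-backward iteration in
\cite{CCPV}, and this viewpoint gives almost sure convergence for stochastic
gradients and constant step-sizes \cite{RVV15}. Rosasco, Villa and V\~u
\cite[Theorem~3.2]{RVV} treated monotone inclusions, with a subspace constraint
and variable step-sizes. Theirs is the only proof we know in that generality. It
compares each step with a noise-free step, invokes a theorem on variable metric
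stochastic quasi-Fej\'er sequences, and locates cluster points through the
maximality of a sum of operators on a product space.

We show that all three devices can be dropped. To do so, we replace the metric of
\cite{RVV} by the energy used for finite-dimensional minimization in \cite{CHZ}
and, with stochastic gradients, by Zhu and Zhang \cite{ZZ}. Two features of this
energy make the proof short. First, the noise enters its one-step estimate through
a single square, whose conditional expectation is computed exactly. Second, the
dissipated energy forces the term coupling the dual variable to the primal one to
converge \emph{strongly}, so that one can pass to weak limits in the monotonicity
inequality. The only convergence theorem we quote is Doob's.

Section~\ref{sec:pre} fixes the notation and proves a small probabilistic lemma.
Section~\ref{sec:main} contains the algorithm, the theorem and its proof, followed
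by a comparison with earlier arguments. We work in the setting of \cite{RVV}.

\begin{problem}\label{prob}
The data are real Hilbert spaces $\HH$ and $\GG$, a closed vector subspace
$V\subset\HH$, a bounded linear operator $L\colon\HH\to\GG$, a maximally monotone
operator $A\colon\GG\to2^{\GG}$, and an operator $B\colon\HH\to\HH$ that is
$\beta$-cocoercive for some $\beta>0$. Write $N_Vx=V^\perp$ for $x\in V$ and
$N_Vx=\varnothing$ for $x\notin V$. One seeks an element of
$\mathcal P\times\mathcal D$, where
\begin{align*}
\mathcal P&=\{x\in\HH \mid 0\in Bx+L^*A(Lx)+N_Vx\},\\
\mathcal D&=\{v\in\GG \mid 0\in -L(B+N_V)^{-1}(-L^*v)+A^{-1}v\}.
\end{align*}
\end{problem}

\section{Notation and preliminary results}\label{sec:pre}
The spaces $\HH$ and $\GG$ are taken to be separable (but see the end of
Remark~\ref{rem}). We write $\weakly$ for weak convergence and $P_V$ for the
orthogonal projector onto $V$. For a bounded, self-adjoint, positive semidefinite
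operator $R$, we set $\|w\|_R^2=\scal{Rw}{w}=\|R^{1/2}w\|^2$, so that
$\|Rw\|^2\le\|R\|\,\|w\|_R^2$. Such an operator is \emph{strongly positive} if it
has a bounded inverse.

That $B$ is $\beta$-cocoercive means that
$\scal{x-y}{Bx-By}\ge\beta\|Bx-By\|^2$ for all $x,y\in\HH$. In particular, $B$ is
Lipschitz continuous. That $A$ is maximally monotone means that, for all
$s,v\in\GG$,
\begin{equation}\label{e:max}
v\in As\quad\Longleftrightarrow\quad
(\forall (t,w)\in\gra A)\quad \scal{s-t}{v-w}\ge0 .
\end{equation}
If $U$ is strongly positive, then $UA^{-1}$ is maximally monotone for the scalar
product $\scal{U^{-1}\cdot}{\cdot}$. By Minty's theorem \cite[Theorem~21.1]{BC},
the resolvent $J_{UA^{-1}}=(\Id+UA^{-1})^{-1}$ is therefore defined on all of
$\GG$, and by monotonicity it is single-valued and Lipschitz continuous. This is
used only to see that the algorithm is well defined.

All random variables live on one probability space. Doob's theorem
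\cite[Section~11.7]{W} states that a nonnegative supermartingale converges almost
surely (a.s.) to a finite limit. The next lemma is a variant of a special case of
the Robbins--Siegmund theorem \cite{RS}.

\begin{lemma}\label{lem}
Let $(\FF_n)_{n\in\NN}$ be a filtration. For $n\in\NN$, let $\Phi_n$,
$\varepsilon_n$ and $\Delta_n$ be nonnegative integrable random variables, the
first two $\FF_n$-measurable and the third $\FF_{n+1}$-measurable. Suppose that,
a.s., $\sum_n\varepsilon_n<+\infty$ and
\[
(\forall n\in\NN)\quad \E[\Phi_{n+1}+\Delta_n\mid\FF_n]\le\Phi_n+\varepsilon_n .
\]
Then, a.s., $(\Phi_n)_{n\in\NN}$ converges in $\RR$ and $\sum_n\Delta_n<+\infty$.
\end{lemma}

\begin{proof}
The variable $T_n=1+\Phi_n+\sum_{k<n}\Delta_k$ is $\FF_n$-measurable, and
$\E[T_{n+1}\mid\FF_n]\le T_n+\varepsilon_n\le(1+\varepsilon_n)T_n$. Hence
$T_n/\prod_{k<n}(1+\varepsilon_k)$ is a positive supermartingale. Both it and the
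product have finite limits a.s., and thus so does $T_n$. It follows that
$\sum_k\Delta_k\le\sup_nT_n<+\infty$, and then that $\Phi_n$ converges.
\end{proof}

\section{Algorithm and almost sure convergence}\label{sec:main}
We first recall \cite[Algorithm~3.1]{RVV}.

\begin{algorithm}\label{alg}
Fix step-sizes $\gamma_n>0$ and $\tau_n>0$ $(n\in\NN)$ and a strongly positive
operator $U$ on $\GG$. Given square integrable random variables $x_0$ and
$(r_n)_{n\in\NN}$ in $\HH$, and $v_0$ in $\GG$, set
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
p_n=P_V\big(x_n-\gamma_n(L^*v_n+r_n)\big)\\[1mm]
v_{n+1}=J_{\frac{\tau_n}{\gamma_n}UA^{-1}}
        \big(v_n+\frac{\tau_n}{\gamma_n}ULp_n\big)\\[1mm]
x_{n+1}=P_V\big(x_n-\gamma_n(L^*v_{n+1}+r_n)\big).
\end{array}
\right.
\end{equation}
\end{algorithm}

\noindent{\bf Almost sure convergence.}
The maps in \eqref{e:alg} are Lipschitz continuous, so all the iterates are square
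integrable random variables. Put $\FF_n=\sigma((x_k,v_k)_{0\le k\le n})$.

\begin{theorem}\label{thm}
Let $\mathcal P\ne\varnothing$ in Problem~\ref{prob}, and run Algorithm~\ref{alg}
under the following hypotheses.
\begin{enumerate}
\item\label{h1} The sequence $(\gamma_n^2/\tau_n)_{n\in\NN}$ is nonincreasing.
\item\label{h2} For some real $\tau\ge\sup_n\tau_n$, the operator
$(\tau U)^{-1}-LP_VL^*$ is positive semidefinite.
\item\label{h3} $0<\inf_n\gamma_n\le\sup_n\gamma_n<2\beta$.
\item\label{h4} $\E[r_n\mid\FF_n]=Bx_n$ a.s., for every $n\in\NN$.
\item\label{h5} $\sum_n\E[\|r_n-Bx_n\|^2\mid\FF_n]<+\infty$ a.s.
\end{enumerate}
Then there is a $\mathcal P\times\mathcal D$-valued random vector $(x,v)$ such
that, a.s.,
\begin{itemize}
\item[\textup{(a)}] $x_n\weakly x$ and $v_n\weakly v$;
\item[\textup{(b)}] $\sum_n\|Bx_n-Bx\|^2<+\infty$ and
$\sum_n\|P_VL^*(v_n-v)\|^2<+\infty$.
\end{itemize}
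\end{theorem}

\begin{proof}
Consider the Kuhn--Tucker set
\[
\ZZ=\{(x,v)\in V\times\GG \mid P_V(Bx+L^*v)=0\ \text{ and }\ v\in A(Lx)\}.
\]
A point $x$ lies in $\mathcal P$ exactly when $(x,v)\in\ZZ$ for some $v$. Any such
$v$ lies in $\mathcal D$, because $x\in(B+N_V)^{-1}(-L^*v)$ and $Lx\in A^{-1}v$.
Thus $\varnothing\ne\ZZ\subset\mathcal P\times\mathcal D$. For $(x,v)\in\ZZ$, set
\[
\rho_n=\frac{\gamma_n^2}{\tau_n},\qquad
R_n=\rho_nU^{-1}-\gamma_n^2LP_VL^*,\qquad
\Phi_n(x,v)=\|x_n-x\|^2+\rho_n\|v_n-v\|_{U^{-1}}^2 .
\]
By \ref{h1}--\ref{h3}, $\rho_n$ decreases to some $\rho>0$, and
$0\preccurlyeq R_n\preccurlyeq\rho_0U^{-1}$. By the definition of $R_n$,
\begin{equation}\label{e:split}
(\forall w\in\GG)\quad
\|w\|_{R_n}^2+\|\gamma_nP_VL^*w\|^2=\rho_n\|w\|_{U^{-1}}^2 .
\end{equation}

\emph{Step 1: two squares.}
The second line of \eqref{e:alg} says that
$Lp_n+\gamma_n(\tau_nU)^{-1}(v_n-v_{n+1})\in A^{-1}v_{n+1}$, and the other two
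lines give $p_n=x_{n+1}-\gamma_nP_VL^*(v_n-v_{n+1})$. Hence
\begin{equation}\label{e:incl}
v_{n+1}\in A(Lx_{n+1}+u_{n+1}),\qquad\text{where}\quad
u_{n+1}=\gamma_n^{-1}R_n(v_n-v_{n+1}).
\end{equation}
Fix $(x,v)\in\ZZ$, and write $a=x_{n+1}-x\in V$, $b=v_{n+1}-v$ and
$d=v_n-v_{n+1}$. Since $v\in A(Lx)$ and $A$ is monotone,
\begin{equation}\label{e:cross}
\scal{a}{\gamma_nP_VL^*b}+\scal{R_nd}{b}=\gamma_n\scal{La+u_{n+1}}{b}\ge0 .
\end{equation}
Since $P_VBx=-P_VL^*v$, the projection of $x_n-x-\gamma_n(r_n-Bx)$ onto $V$ is
$a+\gamma_nP_VL^*b$. Therefore
\begin{align}
\|x_n-x-\gamma_n(r_n-Bx)\|^2+\|v_n-v\|_{R_n}^2
&\ge\|a+\gamma_nP_VL^*b\|^2+\|b+d\|_{R_n}^2\notag\\
&\ge\|a\|^2+\|\gamma_nP_VL^*b\|^2+\|b\|_{R_n}^2+\|d\|_{R_n}^2\notag\\
&\ge\Phi_{n+1}(x,v)+\|d\|_{R_n}^2 .\label{e:step}
\end{align}
The second inequality drops the cross terms by \eqref{e:cross}, and the third uses
\eqref{e:split} and $\rho_n\ge\rho_{n+1}$.

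\medskip
\emph{Step 2: conditioning.}
Put $\varepsilon_n=\gamma_n^2\,\E[\|r_n-Bx_n\|^2\mid\FF_n]$, which is a.s.\
summable by \ref{h3} and \ref{h5}. By \ref{h4} and cocoercivity,
\begin{align*}
\E\big[\|x_n-x-\gamma_n(r_n-Bx)\|^2\mid\FF_n\big]
&=\|x_n-x-\gamma_n(Bx_n-Bx)\|^2+\varepsilon_n\\
&\le\|x_n-x\|^2-\gamma_n(2\beta-\gamma_n)\|Bx_n-Bx\|^2+\varepsilon_n .
\end{align*}
Conditioning \eqref{e:step} on $\FF_n$ and using \eqref{e:split} with $w=v_n-v$,
we obtain
\begin{equation}\label{e:super}
\E[\Phi_{n+1}(x,v)+\Delta_n(x,v)\mid\FF_n]\le\Phi_n(x,v)+\varepsilon_n ,
\end{equation}
where
\[
\Delta_n(x,v)=\gamma_n(2\beta-\gamma_n)\|Bx_n-Bx\|^2
+\gamma_n^2\|P_VL^*(v_n-v)\|^2+\|v_n-v_{n+1}\|_{R_n}^2 .
\]
Let $C$ be a countable dense subset of $\ZZ$. By Lemma~\ref{lem}, there is an
event of probability one on which $(\Phi_n)$ converges and $(\Delta_n)$ is
summable at every point of $C$. From now on we fix an outcome in this event, and a
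point $(\bar x,\bar v)\in C$. The sequence $(x_n,v_n)$ is bounded, since
$\Phi_n(\bar x,\bar v)$ converges and $\rho_n\ge\rho$. In view of \ref{h3} and
$\sup_n\|R_n\|<+\infty$, the three terms of $\Delta_n(\bar x,\bar v)$ give
\begin{equation}\label{e:sums}
\sum_n\|Bx_n-B\bar x\|^2<+\infty,\qquad
\sum_n\|P_VL^*(v_n-\bar v)\|^2<+\infty,\qquad u_n\to0 .
\end{equation}

\emph{Step 3: weak cluster points lie in $\ZZ$.}
Suppose that $(x_n,v_n)\weakly(x,v)$ along a subsequence, along which all limits
in this step are taken. Then $x\in V$. By \eqref{e:sums}, the sequences $(Bx_n)$
and $(P_VL^*v_n)$ converge strongly. The limit of the second must be $P_VL^*v$,
and that of the first is $Bx$ because
$\beta\|Bx_n-Bx\|^2\le\scal{x_n-x}{Bx_n-Bx}\to0$. Thus
\begin{equation}\label{e:same}
Bx=B\bar x\quad\text{and}\quad P_VL^*v=P_VL^*\bar v,
\end{equation}
and so $P_V(Bx+L^*v)=0$. Moreover, since $x_n\in V$ for $n\geq1$, the strong
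convergence of $(P_VL^*v_n)$ gives
$\scal{Lx_n}{v_n}=\scal{x_n}{P_VL^*v_n}\to\scal{Lx}{v}$. Hence, by
\eqref{e:incl}, for every $(t,w)\in\gra A$,
\[
0\le\scal{Lx_n+u_n-t}{v_n-w}\to\scal{Lx-t}{v-w}.
\]
By \eqref{e:max}, $v\in A(Lx)$. Therefore $(x,v)\in\ZZ$.

\medskip
\emph{Step 4: there is only one weak cluster point.}
Let $(x,v)$ and $(x',v')$ be weak cluster points. For $(y,w)$ and $(y',w')$ in
$C$, the sequence
\[
\Phi_n(y',w')-\Phi_n(y,w)
=\scal{2x_n-y-y'}{y-y'}+\rho_n\scal{2v_n-w-w'}{U^{-1}(w-w')}
\]
converges. Equating its limits along the two subsequences, we find
\[
\scal{x-x'}{y-y'}+\rho\scal{v-v'}{U^{-1}(w-w')}=0 .
\]
By Step~3 and the density of $C$ in $\ZZ$, we may let $(y,w)\to(x,v)$ and
$(y',w')\to(x',v')$. This yields $\|x-x'\|^2+\rho\|v-v'\|_{U^{-1}}^2=0$.

The bounded sequence $(x_n,v_n)$ thus converges weakly to a point $(x,v)\in\ZZ$,
which is (a), and (b) follows from \eqref{e:sums} and \eqref{e:same}. On the
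exceptional null event, set $(x,v)=(\bar x,\bar v)$. Then $(x,v)$ is measurable,
because its coordinates in an orthonormal basis are.
\end{proof}

The theorem of Rosasco, Villa and V\~u is a special case, as is its deterministic
version, in which $r_n=Bx_n$.

\begin{corollary}[{\cite[Theorem~3.2]{RVV}}]
Let $\mathcal P\ne\varnothing$. In Algorithm~\ref{alg}, let $(\gamma_n)$ be
nonincreasing with $\gamma_0<\beta$ and $\inf_n\gamma_n>0$, and let $(\tau_n)$ be
nondecreasing and bounded by a number $\tau$ for which $(\tau U)^{-1}-LP_VL^*$ is
positive definite. If \ref{h4} and \ref{h5} hold, then, a.s., $(x_n,v_n)$
converges weakly to a $\mathcal P\times\mathcal D$-valued random vector $(x,v)$,
and $\sum_n\|Bx_n-Bx\|^2<+\infty$.
\end{corollary}

\begin{proof}
These step-sizes satisfy \ref{h1}--\ref{h3} of Theorem~\ref{thm}.
\end{proof}

We close by recording what the proof saves, and what it owes to earlier work.

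\begin{remark}\label{rem}\
\begin{itemize}
\item In \cite{RVV}, the error $r_n-Bx_n$ is paired with $x_{n+1}$, which need not
be $\FF_n$-measurable. A noise-free copy of the step is therefore introduced, and
it is compared with the true step twice: once to obtain the Fej\'er inequality,
and once to transfer the asymptotics (equations (3.16)--(3.26) of the arXiv
version). Here the error appears only in the first square of \eqref{e:step}, and
one equality in Step~2 disposes of it.

\item The proof in \cite{RVV} measures the dual variable by $\|\cdot\|_{R_n}$ and
applies a variable metric result \cite[Lemma~2.2]{RVV}, which requires the
operators $R_n$ to be uniformly strongly positive. Here only the scalar $\rho_n$
varies in $\Phi_n$, and $R_n$ may even vanish. The term
$\|P_VL^*(v_n-v)\|^2$ of $\Delta_n$ is absent from the estimate in \cite{RVV}.
Keeping it is what removes the sum theorem for maximally monotone operators from
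Step~3. We also never need to show that $x_{n+1}-x_n\to0$ or $v_{n+1}-v_n\to0$,
or that $\ZZ$ is closed.

\item One may instead reduce the method to a forward-backward theorem on
$\HH\times\GG$, which moves the work into that theorem. This is done in
\cite[Proposition~4.3]{CCPV} for absolutely summable errors, and in
\cite[Theorems~3.2 and~4.5]{RVV15} for a fixed preconditioner. Neither covers the
corollary above, where the errors may have size $1/(n+1)$ and the two step-sizes
vary independently.

\item The energy $\Phi_n$ and its descent are not new. For exact gradients and
constant step-sizes in finite dimension, \eqref{e:super} is essentially the
nonexpansiveness estimate of \cite{CHZ}. A stochastic form with the weight
$\gamma_n^2/\tau$, which likewise needs no noise-free step, is
\cite[Lemma~4.1]{ZZ}. There the term $\|L^*(v_n-v)\|^2$ is bounded below through
the least eigenvalue of $LL^*$, and the lemma serves to prove mean square
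convergence under strong convexity. The ranges in \ref{h2} and \ref{h3} are known
for deterministic minimization with constant step-sizes \cite{CHZ,CKCH}.

The implicit form \eqref{e:incl} is that of \cite{CCPV,CKCH}. Dividing by a
product, as in Lemma~\ref{lem}, goes back to \cite{RS}. Step~3 uses the standard
pairing of a weakly and a strongly convergent sequence. Step~4 is Opial's argument
\cite{O}, with a countable dense set as in \cite[Proposition~2.3]{CP}. Our
contribution is the short derivation \eqref{e:cross}--\eqref{e:step}, together
with the observation that \eqref{e:super} alone yields the full almost sure
theorem in Hilbert spaces.

\item In \cite{RVV}, $U$ is called positive definite. We read this as strongly
positive, as \cite[Lemma~2.3]{RVV} requires. Otherwise \eqref{e:alg} may be
undefined, since for $A=0$ the domain of the resolvent is the range of $U$.

\item Separability can be dispensed with if random variables are understood to be
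strongly measurable. The iterates then lie a.s.\ in a separable closed subspace
$Y$ of $\HH\times\GG$, which we may choose to meet $\ZZ$. Their weak cluster
points lie in $Y$ too, so it suffices to take $C$ dense in $\ZZ\cap Y$.
\end{itemize}
\end{remark}

\end{document}
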